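# Entropic Graph Regularization with Three Classes Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classifiers can be expressed by the Kullback-Leibler graph objective behind measure propagation. With three or more classes, a small entropy weight and a suitable graph containing some fixed reference labels, its minimizer approximates any continuous function of the remaining labels. With two classes it expresses exactly the monotone rules on hard labels, and squared loss expresses only weighted votes. For three or more classes the construction is also efficient. A circuit of size $s$ is simulated on a graph of size $O(s)$, using exponentially small edge and entropy weights, so prediction is P-hard. Even on unweighted bounded-degree graphs with a fixed small entropy weight, arbitrarily distant labels can decide a prediction. Finally, in a 48-class broadcast model, the objective attains 99% accuracy on a polynomial-size graph built for the model, while squared loss is asymptotically at chance on every graph.

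## 1 Introduction

A graph-based *semi-supervised learning* (SSL) algorithm extends a few labels to all vertices of a similarity graph by penalizing disagreement along edges. The standard penalty is squared error [4, 5]. Subramanya and Bilmes [1, 2, 3] proposed placing a probability measure at each vertex and using the Kullback-Leibler divergence (KLD) instead. Their case for this objective rests on three points: (a) it treats all classes jointly, (b) its loss suits classification better than squared error does, and (c) it can be minimized in parallel by local updates. The evidence for better classification is experimental. Their theory concerns the optimization procedure, and does not say what the new objective can do that the old one cannot.

One might expect the difference to be small. The objective is convex, every edge pulls its endpoints together, and KLD is nearly quadratic for nearby measures. It therefore looks like one more way to average labels.

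We show that this impression fails as soon as there are three classes. Fix a graph and some reference labels, and regard the prediction at one vertex as a function of the other labels. Let $K$ be the number of classes and $\nu$ the weight of the entropy regularizer.

- *Expressive power.* Squared loss gives a weighted vote. KLD with $K=2$ gives exactly the monotone rules. KLD with $K\ge3$ and small $\nu$ approximates **every** continuous function (Theorems 3.1 and 5.1).
- *Parallelism.* For $K\ge3$, weighted graphs simulate circuits with linear overhead. With binary-encoded weights, prediction is P-hard, whereas for squared loss it is in NC (Theorem 4.1 and Corollary 4.3).
- *Locality.* For fixed hyper-parameters and bounded degree, the influence of a label decays exponentially with distance under squared loss and under two-class KLD. For $K\ge3$ and small $\nu>0$, distant labels can control the prediction (Theorem 5.1 and Corollary 4.4).
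- *Accuracy.* For broadcasting on trees below the Kesten-Stigum bound, squared loss is asymptotically at chance on every graph. For $K\geq 3$, KLD attains the Bayes accuracy on a suitable polynomial-size graph (Theorem 5.2).

The mechanism is the constraint that each measure sum to one. Its Lagrange multiplier is set by the likely classes but acts on all classes. The KLD edge term is nonlinear, so different classes respond to the multiplier with different slopes. An unlikely third class can therefore accumulate a signal carried by two others while hardly disturbing it. This yields amplifiers of any gain and either sign.

Our graphs are designed for the rule they compute, and our constants come from compactness arguments. We make no claim about the nearest-neighbor graph of any particular corpus.

## 2 Graph-based SSL

Let $Y=\{1,\dots,K\}$, let $\triangle$ be the set of probability measures on $Y$, and let $\triangle^\circ$ be the strictly positive ones. We write $e_y$ for a one-hot measure and $u$ for the uniform measure. Let $(V,E)$ be an undirected graph on $m$ vertices with weights $w_{ij}>0$, and let each $i\in V_l\subseteq V$ have a label $r_i\in\triangle$. Put $J(p,x)=D_{KL}(p\|x)+D_{KL}(x\|p)$. Up to an additive constant, the objective of [1] is

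$$\mathcal C_1(\mathrm p)=\sum_{i\in V_l}D_{KL}(r_i\|p_i)+\mu\sum_{\{i,j\}\in E}w_{ij}J(p_i,p_j)+\nu\sum_{i\in V}D_{KL}(p_i\|u),$$

where $\mu>0$ and $\nu\ge0$. *SQ-Loss* is obtained by replacing $D_{KL}$ and $J$ with squared Euclidean distance.

An *instance* is such a graph with an unlabeled output vertex $o$ and two kinds of labeled vertices. A *reference vertex* has a fixed one-hot label. An *input vertex* carries one of $n$ variable labels $r_1,\dots,r_n$. Unless we say otherwise, each input is carried by exactly one vertex. When $\nu=0$ we require every component to contain a reference vertex of each class.

The prediction is $\operatorname{argmax}_y p_o(y)$ at the minimizer, with ties going to the smallest class. Fix $\epsilon\in(0,1/2)$. An instance *computes* $f:Y^n\to Y$ if the inputs $e_{y_1},\dots,e_{y_n}$ always give $p_o(f(y_1,\dots,y_n))\ge1-\epsilon$.

We mostly work with $\log p$ modulo constant vectors. Let $\pi:\mathbb R^K\to\triangle^\circ$ be the softmax map, and define

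$$\theta_{yz}(p)=\log\frac{p(y)}{p(z)},\qquad d(p,x)=\max_{y,z}\big(\theta_{yz}(p)-\theta_{yz}(x)\big),\qquad Z_M=\{p:d(p,u)\le M\}.$$

The metric $d$ comes from a norm in these coordinates, and $Z_M$ is a compact convex subset of $\triangle^\circ$. Distances between measures refer to $d$ unless otherwise marked. Let

$$\sigma(t)=\frac1{1+e^{-t}},\qquad \psi(t)=t+1-e^{-t},\qquad g=\psi^{-1}.$$

Both $\psi$ and $g$ are smooth increasing bijections of $\mathbb R$, and $g(t)=t/2+O(t^2)$ near zero. The derivative of $J(p,x)$ in $p(y)$ is $\psi(\log(p(y)/x(y)))$.

**Lemma 2.1.** *The minimizer of $\mathcal C_1$ is unique and strictly positive. With $r_v=0$ for unlabeled $v$, it is characterized by the condition that, for each $v$,*

$$\mu\sum_jw_{vj}\,\psi\Big(\log\frac{p_v(y)}{p_j(y)}\Big)+\nu\log p_v(y)-\frac{r_v(y)}{p_v(y)}\quad\text{does not depend on }y.\tag{1}$$

*The maximum of $d(p_v,u)$ is attained at a labeled vertex, and is at most $K/\nu$ when $\nu>0$.*

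*Proof.* A minimizer exists by lower semicontinuity. Suppose $\nu>0$. Strict convexity gives uniqueness. If some coordinate were zero, mixing all measures with $u$ in proportion $t$ would lower the last sum by order $t\log(1/t)$ and, by convexity, raise the others by at most $O(t)$. So the minimizer is positive.

Suppose $\nu=0$. Finiteness of $J$ forces neighbors to have equal supports, and the reference vertices then force full support. Along the difference $\xi$ of two minimizers, every term has zero second derivative. For an edge this says that $\xi_i(y)/p_i(y)=\xi_j(y)/p_j(y)$ for all $y$. For a reference vertex $i$ of class $y$ it says that $\xi_i(y)=0$. Hence $\xi=0$. In both cases (1) is the Lagrange condition.

Let $(v,y,z)$ maximize $M=\theta_{yz}(p_v)$. Then $p_v(y)\ge1/K$, and $p_v(y)/p_j(y)\ge p_v(z)/p_j(z)$ for every $j$. Subtract (1) for $z$ from (1) for $y$. Each neighbor contributes a nonnegative amount, and these amounts together with $\nu M$ total at most $r_v(y)/p_v(y)\le K$. If $v$ is unlabeled and $M>0$, it follows that $\nu=0$ and that every neighbor also attains the maximum. The maximum therefore spreads to a labeled vertex. $\square$

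We now relate our results to earlier work. Other KLD-based regularizers appear in [6, 7]. We know of no earlier result on the expressive power of these objectives or of $\mathcal C_1$. The closest theorem is that of Scellier and Mishra [8], who prove universal approximation for resistive networks. Their networks contain diodes, together with active amplifiers that supply each input with large gain and both signs. Here there is a single kind of edge, and gain and inversion must be derived from it. We borrow the device of geometrically decreasing weights, which makes an undirected network act in one direction [8, 9].

A jump in complexity at three labels is known for the nonsmooth linear programming relaxation of the Potts model [10]. Likewise, slight generalizations of Laplacian systems are as hard as general linear systems [11]. Our shears have the form of additive coupling layers [12], we combine sigmoids in the manner of [13], and restoring the signal at every gate is an idea going back to von Neumann [14].

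## 3 Universality of $\mathcal C_1$

**Theorem 3.1 (Universal Approximation).** *Let $K\ge3$, $\mu>0$ and $\epsilon>0$, and let $F:\triangle^n\to\triangle$ be continuous. There is an instance such that, for all sufficiently small $\nu\ge0$, the minimizer of $\mathcal C_1$ satisfies*

$$\|p_o-F(r_1,\dots,r_n)\|_1\le\epsilon\qquad\text{for all }r_1,\dots,r_n\in\triangle.$$

We first prove this for networks in which influence runs in one direction, and then pass to undirected graphs. For $A\in\mathbb R^K_{>0}$, $B\in\mathbb R^K$ and $W\ge0$, let

$$\mathsf U(A,B,W)=\operatorname*{argmin}_{p\in\triangle^\circ}\ \big\{W\langle p,\log p\rangle-\langle A,\log p\rangle-\langle B,p\rangle\big\}.$$

The function being minimized has a positive definite Hessian and tends to infinity at the boundary. Hence $\mathsf U$ is well defined and continuous. It depends on $B$ only modulo constants. A *unit* with predecessors $x_j$ and weights $a_j>0$ outputs

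$$\operatorname*{argmin}_p\sum_ja_jJ(p,x_j)=\mathsf U\Big(\sum_ja_jx_j,\ \sum_ja_j\log x_j,\ \sum_ja_j\Big).\tag{2}$$

Rescaling all the weights of a unit has no effect, and a unit with one predecessor copies it.

A *network* is a finite directed acyclic graph whose sources are input nodes and *anchors*, and whose other nodes are units. One unit is the output. An anchor of class $y$ has the value $\pi(Le_y)$, where the *strength* $L$ is common to all anchors.

Call a continuous map $(\triangle^\circ)^n\to\triangle^\circ$ *realizable* if, given any compact set and any tolerance, for every sufficiently large $L$ some network of strength $L$ approximates the map on that set within that tolerance. By uniform continuity on compact sets, realizable maps are closed under composition and under locally uniform limits.

For $c\in\mathbb R^K$, let $T_c(x)=\mathsf U(x,\log x+c,1)$, the minimizer of $J(p,x)-\langle c,p\rangle$. The Lagrange condition gives

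$$T_c(x)(y)=x(y)\,e^{g(c_y-\lambda)},\qquad\text{where}\quad\sum_yx(y)\,e^{g(c_y-\lambda)}=1.\tag{3}$$

The second equation defines $\lambda\in[\min c,\max c]$ as a continuous function of $x$ on the closed simplex.

**Lemma 3.2 (Tilts).** *For $K\ge2$ and $c\in\mathbb R^K$, the constant $u$, the map $T_c$ and the tilt $x\mapsto\pi(\log x+c)$ are realizable.*

*Proof.* By symmetry, a unit with one anchor of each class and equal weights outputs $u$.

For $T_c$, add a constant to $c$ so that $c>0$. Give weight $1$ to $x$ and weight $c_y/L$ to an anchor of class $y$, for each $y$. The parameters in (2) are $(x+O(1/L),\ \log x+c,\ 1+O(1/L))$, so the output tends to $T_c(x)$ locally uniformly.

By (3), $T_{2c/N}$ adds $c/N+O(N^{-2})$ to $\log x$ modulo constants, uniformly in $x$. Its $N$-th iterate therefore tends to the tilt. $\square$

The next lemma is where the third class enters.

**Lemma 3.3 (Shears).** *Let $y,y',z$ be distinct classes and let $f:\mathbb R\to\mathbb R$ be continuous. Then the shear*

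$$x\mapsto\pi\big(\log x+f(\theta_{yy'}(x))\,e_z\big)$$

*is realizable.*

*Proof.* Take $(y,y',z)=(1,2,3)$ and write $a=\sigma(\theta_{12}(x))$. Tilt classes $3,\dots,K$ down by $R$, apply $T_c$, and tilt them back up. As $R\to\infty$, the measure entering $T_c$ tends to $(a,1-a,0,\dots,0)$, locally uniformly in $x$. So we can realize the map that adds $(g(c_k-\lambda))_{k\in Y}$ to $\log x$, where

$$a\,e^{g(c_1-\lambda)}+(1-a)\,e^{g(c_2-\lambda)}=1.$$

Let $\beta=-\log3$, so that $g'(\psi(\beta))=1/4$, whereas $g'(0)=1/2$. Choose $c=\eta e_1+\psi(\beta)e_3$ with $\eta$ small and of either sign. Then $|\lambda|\le|\eta|$, and expanding the last display gives $\lambda=\eta a+O(\eta^2)$. Up to errors $O(\eta^2)$ that are uniform in $x$, the increments are

$$\frac\eta2-\frac{\eta a}2\ \text{ in class 1},\qquad\beta-\frac{\eta a}4\ \text{ in class 3},\qquad-\frac{\eta a}2\ \text{ in every other class}.$$

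Follow this by the tilt $-\frac\eta2e_1-\beta e_3$. Modulo constants, the net increment is $\frac{\eta a}4e_3+O(\eta^2)$.

Given $\gamma\in\mathbb R$, put $\eta=4\gamma/N$ and iterate $N$ times. Over the whole iteration $\theta_{12}$ moves by $O(1/N)$, so the total increment is $\gamma ae_3+O(1/N)$. This proves the lemma for $f=\gamma\sigma$.

Shears preserve $\theta_{12}$, so composing them adds their functions $f$. Conjugating a shear by a tilt translates $f$. The lemma therefore holds for every $f$ in the closed linear span of the translates of $\sigma$, under locally uniform convergence. This space contains the derivative of each of its smooth members. Since $(\sigma^k)'=k(\sigma^k-\sigma^{k+1})$, it contains every positive power of $\sigma$. As $\sigma$ is injective and never zero, the Stone-Weierstrass theorem shows that it contains every continuous function. $\square$

Let $\Phi(c)=\mathsf U(u,c,1)$. By (3),

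$$\Phi(c)=p\iff c_y=\psi(\log(Kp(y)))\ \text{ for all }y,\text{ up to a common constant}.\tag{4}$$

For $p=\pi(te_z)$ and $y\ne z$, the difference $c_z-c_y$ in (4) increases continuously and strictly from $-\infty$ to $\infty$ with $t$. Hence there is an increasing homeomorphism $\chi$ of $\mathbb R$, with $\chi(0)=0$, such that

$$\Phi(te_z)=\pi(\chi(t)e_z).\tag{5}$$

**Lemma 3.4.** *For $K\ge3$, every continuous map $F:(\triangle^\circ)^n\to\triangle^\circ$ is realizable.*

*Proof.* Let $\mathcal A$ be the set of scalar functions $\phi=f(\theta_{yy'}(G))$ with $G$ realizable, $f$ continuous and $y\ne y'$. Say that $\phi$ can be *written to* class $z$ if it has such a representation with $z\notin\{y,y'\}$.

Suppose that finitely many functions $\phi_k$ can be written to classes $z_k$, using maps $G_k$. By Lemma 3.3, each $\pi(\log G_k+R\phi_ke_{z_k})$ is realizable. Feed these to a unit with weights $1/R$, together with $u$ at weight $1$. On compact sets, the parameters in (2) are within $O(1/R)$ of $(u,\sum_k\phi_ke_{z_k},1)$. Thus

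$$\Phi\Big(\sum_k\phi_ke_{z_k}\Big)\ \text{ is realizable.}\tag{6}$$

Each $\phi\in\mathcal A$ can be written to some class $z$. By (5) and (6), it then has the representation $\phi=\chi^{-1}(\theta_{zy}(\Phi(\phi e_z)))$ for every $y\ne z$. Given $z'\ne z$, choose $y\notin\{z,z'\}$. This shows that $\phi$ can be written to every class.

Taking all $z_k$ equal in (6) and applying (5) shows that $\mathcal A$ is closed under sums. It is also closed under composition with continuous functions, including squaring, so it is an algebra containing the constants. It separates points because it contains the log-ratios of the inputs. By Stone-Weierstrass, on any compact set each function $\psi(\log(KF(\cdot)(y)))$ is a uniform limit of members of $\mathcal A$. Now apply (4) and (6). $\square$

In an undirected graph, each unit is also pulled by its successors. A *$\delta$-run* of a network is an assignment of measures to its nodes such that each source is within $\delta$ of its nominal value, and each unit is within $\delta$ of (2) evaluated at the measures assigned to its predecessors. For a fixed network and a compact set of inputs, induction over the units shows that the outputs of $\delta$-runs tend uniformly to the exact output as $\delta\to0$.

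For the rest of this section and in Section 4, the *coupling* of an edge means $\mu w_{ij}$.

**Lemma 3.5.** *For all $M,\delta>0$ there is $\eta_0>0$ with the following property. Suppose that the minimizer of $\mathcal C_1$ takes its values in $Z_M$. At an unlabeled vertex $v$, call some of the edges incoming, and let $\bar w>0$ be their total coupling. If $\nu$ and the total coupling of the other edges at $v$ are both at most $\eta_0\bar w$, then $p_v$ is within $\delta$ of the output of the unit formed by the incoming edges.*

*Proof.* The measure $p_v$ minimizes the terms of $\mathcal C_1$ that contain it. After division by $\bar w$, it is therefore a value of $\mathsf U$ at parameters within $O_{M,K}(\eta_0)$ of those of the unit. The unit's parameters lie in a compact set, since $A\in Z_M$, $B$ is bounded and $W=1$. Uniform continuity gives the claim. $\square$

To supply the sources we use *$\kappa$-stars*. The center of a $\kappa$-star has a label $r$ and is joined with coupling $\kappa$ to $K$ reference vertices, one of each class. Let $S_\kappa(r)$ be the value at the center when the star is minimized alone with $\nu=0$. We need two facts.

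First, the minimum is at most $(K+1)\log K$. Even without the center's label term, the sublevel sets of the star's objective are closed and consist of positive measures. They are therefore compact subsets of $(\triangle^\circ)^{K+1}$, independent of $r$. On them the full objective is jointly continuous in $r$ and $\mathrm p$. By uniqueness and compactness, near-minimizers are close to the minimizer, uniformly in $r$.

Second, comparison with $p_i=(1-\kappa)r_i+\kappa u$ shows that the minimum tends to zero uniformly as $\kappa\to0$. By Pinsker's inequality, $\|S_\kappa(r)-r\|_1\to0$ uniformly. By symmetry, $S_\kappa(e_y)=\pi(L_\kappa e_y)$, and $L_\kappa\to\infty$.

**Lemma 3.6 (Embedding).** *Fix $K\ge2$ and $\kappa,\kappa',\delta>0$. The following holds for all sufficiently small $\eta$, with a threshold independent of the network. Take a network of strength $L_{\kappa'}$ whose units are numbered $1,\dots,N$ in topological order, each with weights summing to one. Make input node $i$ the center of a $\kappa$-star with label $r_i$, and each anchor of class $y$ the center of a $\kappa'$-star with label $e_y$. Give an edge of weight $a$ into unit $k$ the coupling $\eta^ka$. If $0\le\nu\le\eta^{N+1}/m$, then the minimizer of $\mathcal C_1$ is a $\delta$-run with nominal inputs $S_\kappa(r_i)$.*

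*Proof.* Let $\eta\le1/2$. The objective is the sum of the star objectives and a nonnegative remainder. Put every star at its own minimizer and every unit at $u$. The network edges have total coupling at most $2\eta$, and $\nu m\le\eta$. So the remainder is $O(\eta)$, with a constant depending only on $K,\kappa,\kappa'$.

At the true minimizer, every star objective is therefore within $O(\eta)$ of its minimum. For small $\eta$, each center is within $\delta$ of its nominal value, and all labeled vertices lie in $Z_M$ for some $M=M(K,\kappa,\kappa')$. By Lemma 2.1, all vertices lie in $Z_M$. At unit $k$ the incoming coupling is $\eta^k$ and the remaining coupling is at most $2\eta^{k+1}$, so Lemma 3.5 applies. $\square$

*Proof of Theorem 3.1.* After mixing $F$ slightly with $u$, we may assume that it takes values in $\triangle^\circ$. Choose $\kappa$ so that replacing each $r_i$ by $S_\kappa(r_i)$ changes $F$ by at most $\epsilon/3$ in $\ell_1$. The measures $S_\kappa(r)$ lie in a compact subset of $\triangle^\circ$. By Lemma 3.4, for small $\kappa'$ some network of strength $L_{\kappa'}$ approximates $F$ on such inputs within $\epsilon/3$ in $\ell_1$. Choose $\delta$ so that its $\delta$-runs add an error of at most $\epsilon/3$, and apply Lemma 3.6. $\square$

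## 4 Circuits, Parallelism and Locality

Theorem 3.1 gives no bound on the size of the graph. For hard labels we can do much better. A *circuit* over $Y$ may use any map $Y^2\to Y$ as a gate, and its size counts both inputs and gates. Such circuits include Boolean circuits. They compute every map $Y^k\to Y$, since every such map can be built from unary maps, minima and maxima.

**Theorem 4.1 (Simulation of Circuits).** *Fix $K\ge3$, $\epsilon\in(0,1/2)$ and $\mu>0$. Let $f:Y^n\to Y$ have a circuit of size $s$ and depth $h\ge1$.*

*(a) Some instance with $O(s)$ vertices and edges computes $f$ for all $0\le\nu\le2^{-cs}$. Its couplings are rational numbers with $O(s)$ bits. The constants, including $c$, depend only on $K$ and $\epsilon$.*

*(b) There is $\nu_0=\nu_0(K,\epsilon)>0$ such that, for every $\nu\in(0,\nu_0]$, $f$ is computed by an unweighted instance with maximum degree $O(1)$ and $2^{O(h)}$ vertices. In this instance an input may be carried by many vertices. The constants depend only on $K,\epsilon,\mu,\nu$.*

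Fix a rational $\kappa$ for which $t=L_\kappa$ exceeds $1$ and is so large that every measure within distance $1$ of the *codeword* $\bar e_y=\pi(te_y)$ gives class $y$ mass at least $1-\epsilon$. Call a network *layered* if its output is in layer $0$ and every edge goes from some layer $k+1$ to layer $k$.

**Lemma 4.2 (Restoring Gates).** *There is $L_0>0$ such that for every $L\ge L_0$ there exist $\delta\in(0,1]$ and the following layered networks of strength $L$ with rational weights.*

*(i) For each $G:Y^2\to Y$, a gate network. In any $\delta$-run whose input nodes hold measures within $1$ of $\bar e_y$ and $\bar e_z$, the output is within $1$ of $\bar e_{G(y,z)}$.*

*(ii) A reader. In any $\delta$-run with nominal input $\pi(Le_y)$, the output is within $1$ of $\bar e_y$.*

*Proof.* Distinct codewords are at distance $2t>2$, so the closed unit balls around them are disjoint. By Tietze's theorem in logarithmic coordinates, some continuous map equals $\bar e_{G(y,z)}$ on the product of the balls around $\bar e_y$ and $\bar e_z$, for all $y,z$. For large $L$, Lemma 3.4 realizes it there within $1/3$.

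For the reader, give the input weight $\chi^{-1}(t)/L$ and give $u$ weight $1$. By (2) and (5), the output tends to $\bar e_y$ as $L\to\infty$, so it is within $1/3$ for large $L$.

Now fix $L$. Perturb the weights to rationals, at a further cost of $1/3$. Make the networks layered by subdividing edges with copying units. Finally choose $\delta$ small enough for this finite collection of networks. $\square$

*Proof of Theorem 4.1(a).* Choose a rational $\kappa'$ with $L_{\kappa'}\ge L_0$. Replace each gate by its network of strength $L_{\kappa'}$, and apply Lemma 3.6 with the $\delta$ of Lemma 4.2. The input nodes are within $1$ of $S_\kappa(e_{y_i})=\bar e_{y_i}$. By induction over the gates, each gate output is within $1$ of the correct codeword. There are $O(s)$ units, and $\eta$ can be a fixed power of $1/2$. This gives the stated bounds. $\square$

*Proof of Theorem 4.1(b).* By symmetry, the minimizer of $D_{KL}(e_y\|q)+\nu D_{KL}(q\|u)$ has the form $q=\pi(Le_y)$. Condition (1) gives $\nu L=1/q(y)\ge1$. Put $\nu_0=1/L_0$, so that Lemma 4.2 applies with this $L$.

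Unfold the circuit into a formula. Replace its gates by gate networks and its leaves by readers, each with its own anchors, and discard nodes that have no path to the output. The result is a layered network with $O(h)$ layers and $2^{O(h)}$ nodes, in which each node has at most $\Lambda=O(1)$ successors. Normalize the weights of each unit to sum to one, and let $Q=O(1)$ be a common denominator. Let $R$ be a large integer.

Replace a node $v$ in layer $k$ by a *cell* $V_v$ of $QR^k$ unlabeled vertices. For an edge $j\to v$ of weight $a$, identify $V_v$ with the integers modulo $QR^k$, and identify $V_j$ with $V_v\times\{1,\dots,R\}$. Join $i\in V_v$ to every vertex $(i+i',\cdot)$ with $0\le i'<Qa$. Each vertex of $V_v$ then has $RQa$ neighbors in $V_j$, and each vertex of $V_j$ has $Qa$ neighbors in $V_v$.

Attach $RQ$ private labeled leaves to each vertex in the cell of a source. These leaves carry the class of the anchor or the relevant input, and the leaves of one source form a further cell. Let $o$ be any vertex in the output cell. The maximum degree is at most $Q(R+\Lambda)$.

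The minimizer is constant on each cell. To see this, minimize $\mathcal C_1$ among assignments that are constant on cells. As in Lemma 2.1, the result is positive. Vertices of one cell have the same label and the same number of neighbors in each cell, so they have the same partial gradient. Hence (1) holds at every vertex, and the restricted minimizer is the global one. By Lemma 2.1 its values lie in $Z_{K/\nu}$.

At a vertex representing a unit, the incoming coupling is $\mu RQ$ and the remaining coupling is at most $\mu\Lambda Q$. Lemma 3.5 applies once $R$ is large. At a source of class $y$, let $p$ be the value of the cell and $q$ the value of its leaves. The pair $(p,q)$ minimizes, over $Z_{K/\nu}^2$, a function of the form

$$D_{KL}(e_y\|q)+\nu D_{KL}(q\|u)+\mu J(p,q)+O(1/R),$$

where the error is uniform on this compact set. Without the error, the unique minimizer is $p=q=\pi(Le_y)$. So $p$ is within $\delta$ of $\pi(Le_y)$ once $R$ is large.

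Thus a constant $R$, independent of the formula, makes the cell values a $\delta$-run. Induction over the readers and gates finishes the proof. $\square$

Subramanya and Bilmes obtain a nearly linear parallel speedup for each sweep of their algorithm. The next result limits the parallelism of the problem as a whole, whatever algorithm is used.

**Corollary 4.3 (Parallel Complexity).** *Fix $K\ge3$, $\mu=1$ and $\nu=0$. Given a graph with one-hot labels and rational weights written in binary, distinguishing $p_o(1)\ge0.99$ from $p_o(2)\ge0.99$ is P-hard under logarithmic-space reductions.*

*Proof.* Evaluating a topologically ordered Boolean circuit is P-complete [15]. The construction in Theorem 4.1(a) replaces each gate by a fixed graph and multiplies fixed rationals by powers of two. It can be carried out in logarithmic space. $\square$

Unless P = NC, no algorithm with polynomially many processors solves this problem in polylogarithmic time. Minimizing SQ-Loss amounts to solving a linear system, which is in NC [16].

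**Corollary 4.4 (Failure of Locality).** *Fix $K\ge3$, $\mu>0$ and $\nu\in(0,\nu_0]$. There are unweighted bounded-degree instances, with arbitrarily large $m$, having the following properties. All input vertices are at graph distance $\Omega(\log m)$ from $o$. For each class $y$, some choice of inputs gives $p_o(y)\ge1-\epsilon$. Any randomized algorithm that finds the prediction with probability $2/3$ must read $m^{\Omega(1)}$ labels in the worst case, even if it knows the graph.*

*Proof.* Apply Theorem 4.1(b) to a balanced formula for the sum modulo $K$ of $2^h$ inputs. Then $m\le2^{O(h)}$. Edges join consecutive layers, so all input vertices are at distance at least $h$ from $o$. Each label reveals at most one input. On uniformly random inputs, an algorithm that reads fewer than $2^h$ labels succeeds with probability $1/K$. $\square$

## 5 Comparison with SQ-Loss

A *weighted vote* is a rule $\operatorname{argmax}_y\big(\beta_y+\sum_i\omega_ir_i(y)\big)$ whose real coefficients do not depend on the inputs. For $K=2$, a rule is *monotone* if changing an input from class 2 to class 1 never changes the output from class 1 to class 2. The negative results in this section allow an input to be carried by any number of vertices.

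**Theorem 5.1 (Squared Loss and Two Classes).**

*(a) For every $K$, the prediction of SQ-Loss is a weighted vote with all $\omega_i\ge0$.*

*(b) Let $K=2$ and $\mu>0$. A rule $f:Y^n\to Y$ is computed by $\mathcal C_1$, on some instance and for some $\nu>0$, if and only if it is monotone.*

*(c) Let $\nu>0$ and $\sum_jw_{vj}\le\bar d$ for all $v$. Consider SQ-Loss with any $K$, or $\mathcal C_1$ with $K=2$. Changing labels only at graph distance at least $k$ from $o$ changes each $p_o(y)$ by at most $\max(1,1/\nu)\,\varrho^k$, where $\varrho<1$ depends only on $\mu,\nu,\bar d$.*

*Proof.* At the minimizer of SQ-Loss, $p_v$ is the average of its neighbors with weights $\mu w_{vj}$, of $u$ with weight $\nu$, and of its label, if it has one, with weight $1$. Thus $p_o$ is the expected terminal value of an absorbed random walk, which proves (a). The same equations give (c) for SQ-Loss, with $\varrho=\mu\bar d/(\mu\bar d+\nu)$.

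Now consider $\mathcal C_1$ with $K=2$ and $\nu>0$. Put $t_v=\theta_{12}(p_v)$, so that $|t_v|\le2/\nu$. Define

$$\ell(t,a)=(1-a)(1+e^t)-a(1+e^{-t}),\qquad\varphi(t,t')=t-t'+\ell(t,\sigma(t')).$$

Condition (1) reads

$$\mu\sum_jw_{vj}\varphi(t_v,t_j)+\nu t_v+\mathbf 1_{v\in V_l}\,\ell(t_v,r_v(1))=0.$$

The function $\ell$ increases in $t$ and decreases in $a$. With $a=\sigma(t')$,

$$-\partial_{t'}\varphi=1+a(1-a)(2+e^t+e^{-t})\in[1,2e^{|t|}],$$

$$\partial_t\varphi+\partial_{t'}\varphi=\big((1-a)e^{t/2}-ae^{-t/2}\big)^2\ge0.$$

Let labelings $r,\tilde r$ have solutions $t,\tilde t$, and put $\xi=t-\tilde t$. Subtracting the two systems and integrating along the segment between the solutions gives

$$\mu\sum_jw_{vj}\gamma_{vj}(\xi_v-\xi_j)+\nu_v\xi_v=\zeta_v\big(r_v(1)-\tilde r_v(1)\big),$$

where $1\le\gamma_{vj}\le2e^{2/\nu}$, $\nu_v\ge\nu$ and $\zeta_v\ge0$. If $r_v(1)\le\tilde r_v(1)$ everywhere, this equation at a maximum of $\xi$ shows that $\xi\le0$. This proves necessity in (b). Where the label is unchanged, it gives $|\xi_v|\le\varrho\max_{j\sim v}|\xi_j|$, with $\varrho=\Gamma/(\Gamma+\nu)$ and $\Gamma=2\mu\bar de^{2/\nu}$. Since $|\xi|\le4/\nu$ and $\sigma'\le1/4$, part (c) follows.

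For sufficiency in (b), identify a measure with its log-ratio. Tilt two inputs $t_1,t_2$ by $-R$, apply a unit with equal weights, and tilt back. The result lies between $t_1$ and $t_2$. By (1), as $R\to\infty$ it tends locally uniformly to the solution $t$ of

$$\psi(t-t_1)+\psi(t-t_2)=0.$$

This limit is realizable by Lemma 3.2. If $t_1\ge t_2$, the equation gives $e^{t_1-t}\le2+t_1-t_2$. Hence we can realize $\max(t_1,t_2)$ up to an error of $\log(2+|t_1-t_2|)$. Exchanging the classes does the same for the minimum.

A nonconstant monotone rule is a formula in maxima and minima, of some depth $h$. On inputs $\pm L_\kappa$ all intermediate values stay in $[-L_\kappa,L_\kappa]$, so the total error is at most $h\log(2+2L_\kappa)=o(L_\kappa)$. Take $\kappa$ small, approximate the resulting map by a network, and apply Lemma 3.6. Constant rules are obtained by tilting $u$. $\square$

*Broadcasting on a tree:* The gap in expressive power appears in a standard model of labels that vary smoothly over a graph. Take a complete $b$-ary tree of height $h$, with $b\ge2$, and give its root a uniform class. Each child independently copies its parent with probability $\vartheta\in(0,1)$, and otherwise draws a fresh uniform class. The classes of the $n=b^h$ leaves are the inputs, and the task is to predict the class of the root. An instance may depend on the model and on $h$, but not on the sample.

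Below the Kesten-Stigum bound, that is for $b\vartheta^2<1$, the unweighted class counts are known to be uninformative [17], although nonlinear rules can succeed [18]. Sly [19, Theorem 1.2] proved that for $K\ge5$ and every $b\ge2$ there is an interval of such $\vartheta$ on which the Bayes accuracy stays bounded away from $1/K$.

**Theorem 5.2 (Statistical Separation).** *Fix $K$, $b$, $\vartheta$ and $\mu>0$.*

*(a) If $b\vartheta^2<1$, every weighted vote has accuracy at most $1/K+o(1)$ as $h\to\infty$, uniformly in its coefficients. In particular this holds for SQ-Loss, on all instances and with all hyper-parameters.*

*(b) If $K\ge3$ and $\vartheta$ is rational, then $\mathcal C_1$ with $\nu=0$ attains the Bayes accuracy on a weighted instance with $n^{O(1)}$ vertices.*

*(c) Let $K=48$, $b=9500$ and $\vartheta=0.01$, so that $b\vartheta^2=0.95$. For every fixed $\nu\in(0,\nu_0]$ and every $h$, $\mathcal C_1$ attains accuracy at least $0.99$ on an unweighted bounded-degree instance with $n^{O(1)}$ vertices, in which inputs are repeated.*

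*Proof.* (a) The copying edges split the tree into clusters, whose classes are independent and uniform. Let $W_0$ be the sum of $\omega_i$ over the leaves in the root's cluster, and let $W_1,W_2,\dots$ be the corresponding sums for the other clusters. Let $X_y$ be the score of class $y$ with the root's cluster omitted. The vector $X$ is independent of the root's class.

Order the leaves by decreasing $|\omega_i|$ and put $\bar\omega=\sum_{i>h}|\omega_i|$. Each leaf belongs to the root's cluster with probability $\vartheta^h$. If $\bar\omega=0$, then $W_0=0$ except with probability at most $h\vartheta^h$, and we are done. Otherwise let $\tau=h\bar\omega\vartheta^h$. A union bound and Markov's inequality give

$$\Pr(|W_0|>\tau)\le h\vartheta^h+1/h.$$

If $|W_0|\le\tau$ and all the scores $X_y$ are more than $\tau$ apart, the prediction is $\operatorname{argmax}X$, whose accuracy is $1/K$. It remains to show that $\Pr(|X_y-X_z|\le\tau)\to0$ uniformly for $y\ne z$.

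We use the Kolmogorov-Rogozin inequality [20, Chapter III]. Let $\mathcal Q(X,\lambda)$ be the largest probability that $X$ falls in a closed interval of length $\lambda$. For independent variables $\xi_j$ and $0<\lambda_j\le\lambda$, the inequality states that

$$\mathcal Q\Big(\sum_j\xi_j,\lambda\Big)\le C\lambda\Big(\sum_j\lambda_j^2\big(1-\mathcal Q(\xi_j,\lambda_j)\big)\Big)^{-1/2},$$

where $C$ is an absolute constant. Given the clusters, cluster $j\ge1$ contributes $W_j$ or $-W_j$ to $X_y-X_z$, each with probability $1/K$, and contributes zero otherwise. Omit clusters with $W_j=0$, and take $\lambda=2\tau$ and $\lambda_j=\min(|W_j|,\tau)/2$. Then $1-\mathcal Q(\xi_j,\lambda_j)\ge1/K$, and so

$$\Pr\big(|X_y-X_z|\le\tau\mid\text{clusters}\big)\le C_K\Big(\sum_{j\ge1}\min(|W_j|/\tau,1)^2\Big)^{-1/2}.\tag{7}$$

Put $\Sigma=\sum_{i=1}^n\min(|\omega_i|/\tau,1)^2$. If $|\omega_h|\ge\tau$, then $\Sigma\ge h$. Otherwise Cauchy-Schwarz gives

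$$\Sigma\ge\frac{\bar\omega^2}{n\tau^2}=h^{-2}(b\vartheta^2)^{-h}.$$

So $\Sigma\to\infty$ uniformly. Each leaf is a singleton cluster with probability $1-\vartheta$, independently of the others. The singletons contribute to the sum in (7) an amount with mean $(1-\vartheta)\Sigma$ and variance at most $\Sigma$. By Chebyshev's inequality that sum tends to infinity in probability, uniformly in the coefficients. This proves (a).

(b) The likelihoods of the root classes are rationals with $O(n)$ bits, and dynamic programming on the tree computes them exactly in polynomial time. A Bayes rule therefore has circuits of polynomial size. Apply Theorem 4.1(a).

(c) Estimate the class of each vertex by the plurality of its children's estimates, breaking ties in favor of the tied class that appears first. This rule has circuits of depth $O(h)$. By Theorem 4.1(b), it suffices to show that its accuracy is at least $0.99$.

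This holds at height zero, so suppose it holds for the children of a vertex. By symmetry, a child's estimate is distributed as its true class with probability $\gamma\ge(0.99\cdot48-1)/47>0.989$, and as a uniform class otherwise. Given the parent's class, the children's estimates are independent. Each equals a given wrong class with probability $a_0=(1-\vartheta\gamma)/K$, and equals the right class with probability $a_1=a_0+\vartheta\gamma$. By the Chernoff bound, a given wrong class ties or beats the right one with probability at most

$$\big(1-(\sqrt{a_1}-\sqrt{a_0})^2\big)^b\le\exp\Big(-\frac{b\vartheta^2\gamma^2}{4/K+2\vartheta}\Big)<e^{-8.9}.$$

Since $47e^{-8.9}<0.01$, the induction is complete. $\square$

*The surrogate objective:* The measure propagation algorithm of [1] applies alternating minimization to

$$\mathcal C_2(\mathrm p,\mathrm q)=\sum_{i\in V_l}D_{KL}(r_i\|q_i)+\mu\sum_i\Big(\alpha D_{KL}(p_i\|q_i)+\sum_{j\sim i}w_{ij}D_{KL}(p_i\|q_j)\Big)+\nu\sum_iD_{KL}(p_i\|u).$$

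Theorem 3.5 of [1] asserts that some finite $\alpha$ makes both halves of its minimizer equal to the minimizer $\hat{\mathrm p}$ of $\mathcal C_1$. That assertion does not hold in general, but its limiting form does.

**Proposition 5.3.** *On any fixed instance, the minimizers of $\mathcal C_2$ tend to $(\hat{\mathrm p},\hat{\mathrm p})$ as $\alpha\to\infty$, uniformly in the inputs. For $K\ge3$ there are an instance and an input for which $(\hat{\mathrm p},\hat{\mathrm p})$ does not minimize $\mathcal C_2$ at any finite $\alpha$.*

*Proof.* We have $\min\mathcal C_2\le\min\mathcal C_1\le|V_l|\log K$, so at a minimizer $D_{KL}(p_i\|q_i)=O(1/\alpha)$. Take $\alpha_k\to\infty$, inputs $r^k\to r$ and convergent minimizers. Their limit has the form $(\mathrm p,\mathrm p)$. Lower semicontinuity and comparison with the positive assignment $\hat{\mathrm p}(r)$ give $\mathcal C_1(\mathrm p)\le\mathcal C_1(\hat{\mathrm p}(r))$ at the input $r$. Hence $\mathrm p=\hat{\mathrm p}(r)$. The same comparison shows that $\hat{\mathrm p}$ is continuous in $r$, and uniform convergence follows.

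At a minimizer of $\mathcal C_2$, each $q_v$ is the average of its label, if it has one, with weight $1$, of $p_v$ with weight $\mu\alpha$, and of the neighboring $p_j$ with weights $\mu w_{vj}$. If $\mathrm p=\mathrm q$, the terms in $\alpha$ cancel and leave the equations of SQ-Loss with $\nu=0$.

Take the instance of Theorem 4.1(a) for the one-input rule $y\mapsto y+1$ modulo $K$. If equality held at some finite $\alpha$ for each input $e_y$, we would have $\hat p_o=\beta+\omega e_y$ with fixed $\beta$ and $\omega\ge0$. For a class $y$ that maximizes $\beta_y$, this contradicts $\hat p_o(y+1)>1/2$. $\square$

Consequently Theorems 3.1 and 4.1, with an arbitrarily small increase in $\epsilon$, and Theorem 5.2(b,c) also hold for the minimizers of $\mathcal C_2$, provided that $\alpha$ is sufficiently large for the instance.
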